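# Equilibrium Refinements from the Initial Distribution of Mixed Strategies in Population Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the initial distribution of mixed strategies governs the long run of the replicator continuity equation, which describes large populations of reinforcement learners with no mutation or added experimentation. For a residual set of initial densities in $L^1$, and for all payoffs on given finite strategy sets, the limit set of time-averaged play survives every iterated deletion of weakly dominated strategies and inferior replies. These are the iterated dominance and forward induction properties of Kohlberg and Mertens, and no convergence is assumed. In each two-player zero-sum or common interest game, the time-averaged strategies have, for generic densities, a limit set of equilibria that contains a stable set and a proper equilibrium.

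We also give a necessary and sufficient tail condition for weakly dominated strategies to vanish in all games. If it holds and initial propensities are independent across strategies, then only properly rationalizable strategies survive, and play converges to backward induction in generic perfect information games without chance moves. For one explicit law of propensities, time averages converge to the set of proper equilibria in all two-player zero-sum and common interest games.

## 1 Introduction

This paper asks which equilibrium refinements are produced by reinforcement learning in large populations. The Nash equilibria of an extensive form game typically come in connected components, and refinement theory discriminates among them by admissibility, backward induction and forward induction. In general, the classical replicator dynamic supports none of these principles. It removes strictly dominated strategies, but weakly dominated ones can survive (Samuelson and Zhang, 1992). It can settle on incredible threats (Gale, Binmore and Samuelson, 1995; Cressman and Schlag, 1998).

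Lahkar and Seymour (2008, 2013) let each agent carry her own mixed strategy and revise it by reinforcement. The distribution of mixed strategies then follows their replicator continuity equation, and its shape can change which strict equilibrium is reached. Their 2008 paper closes by asking how the initial distribution determines the limit within an equilibrium component, in the mini ultimatum game and in similar settings. We solve that example and then turn to finite games with any number of players. The learning rule is the same throughout, and only the initial distribution varies.

Our main result, Theorem 6.1, concerns a residual set of initial densities. For these densities, and for every choice of payoffs, the limit set of time-averaged play passes the deletion test of Kohlberg and Mertens (1986). One may delete, in any order, weakly dominated strategies and strategies that are inferior against all remaining limit points, and some limit point always remains. Hence the only possible limit outcome of a generic perfect information game is the backward induction outcome. In the battle of the sexes with an outside option, an open and dense set of densities leads to the forward induction equilibrium. In any given two-player zero-sum or common interest game, the generic limit set contains both a stable set and a proper equilibrium (Theorem 8.3).

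A second group of results concerns explicit distributions. Weakly dominated strategies vanish in all games exactly when a certain tail integral diverges (Theorem 4.1). Suppose, in addition, that an agent's initial propensities for her different strategies are independent. Then only properly rationalizable strategies survive (Theorem 5.2). In generic perfect information games without chance moves, behaviour then converges to backward induction at every node, although agents know nothing of the tree (Theorem 7.1). With identically distributed propensities and a very slowly decaying tail, time averages converge to the proper equilibria of every two-player zero-sum or common interest game (Theorem 8.4).

These results have a common source. An agent who starts with probability $e^{-R}$ on a strategy needs time at least of order $R$ to take it up. At any date, therefore, agents near the boundary of the simplex act as if confined to a subset of their strategies. They supply the trembles of refinement theory, and the tail of the initial distribution fixes the relative sizes of these trembles. Independence makes costlier mistakes infinitely rarer than cheaper ones. A generic tail changes the ranking of mistakes again and again.

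Several earlier approaches connect dynamics with refinements. Swinkels (1993), Ritzberger and Weibull (1995) and Demichelis and Ritzberger (2003) show that suitable asymptotically stable sets contain strategically stable sets. We assume no dynamic stability, and our conclusions concern the limit set of a single trajectory. Nöldeke and Samuelson (1993), Hart (2002) and Kuzmics (2011) obtain forms of induction or admissibility from mutation, and Binmore and Samuelson (1999) study selection by drift. Laraki and Mertikopoulos (2013) remove weakly dominated strategies with higher order dynamics. Fudenberg and He (2018) and Clark, Fudenberg and He (2022) derive refinements from patient experimentation. Xu (2016) and the preprint *Off-Path Experimentation and Equilibrium Selection* (2026) obtain backward induction when no player moves twice along a path. Zusai (2018) uses heterogeneous payoffs for selection in binary games. We know of no earlier derivation of the deletion test or of proper rationalizability, in all finite games, from unperturbed reinforcement learning.

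We borrow three static ideas. Trembles ranked by order of deletion come from Kohlberg and Mertens (1986). The algorithm for proper rationalizability is due to Perea (2011). The link between neglected strategies and properness is due to Myerson and Weibull (2015).

Section 2 sets out the model and section 3 solves the mini ultimatum game. Sections 4, 5 and 6 treat arbitrary, independent and generic initial distributions. Sections 7 and 8 apply the results, and section 9 discusses their limits. Three technical proofs are in the appendix.

## 2 The Replicator Continuity Equation

There are $N\ge2$ populations, one for each player. Player $i$ has a finite set $S_i$ of $n_i\ge2$ pure strategies, a simplex $\Delta_i$ of mixed strategies, and a payoff function $u_i$ on $S=\prod_jS_j$. Let $\kappa>0$ bound all payoff differences. Population $i$ has initial distribution $p^i$ on $\Delta_i$, and its mean strategy at time $t$ is $m^i(t)$.

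Agents are randomly matched and use the reinforcement rule of Börgers and Sarin (1997). In continuous time, an agent of population $i$ with mixed strategy $x$ moves according to

$$\dot x_s=x_s\{u_i(s,m^{-i})-u_i(x,m^{-i})\}.\tag{1}$$

The replicator continuity equation transports each distribution along (1). Lahkar and Seymour (2008, sections 6 and 7) solve it for $N=2$, and differentiation verifies the same solution for every $N$. An agent who starts at $\xi$ has $x_s(t)=\xi_se^{C^i_s(t)}/(\xi\cdot e^{C^i(t)})$, where

$$\dot C^i_s=u_i(s,m^{-i}),\qquad C^i(0)=0,\qquad m^i_s=Q^i_s(C^i):=\int\frac{\xi_se^{C^i_s}}{\xi\cdot e^{C^i}}\,p^i(d\xi).\tag{2}$$

These are their distributional replicator dynamics. We drop the population index when it is clear.

System (2) makes sense for all probability measures on the closed simplices. The map $Q$ is Lipschitz in $C$, uniformly in $p$, and is continuous in $p$ for weak convergence. By Gronwall's inequality, the solution on a bounded time interval depends continuously on the payoffs and, in the weak topology, on the initial distributions.

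The *empirical distribution* $z(t)\in\Delta(S)$ is the average over $[0,t]$ of the product distribution $m^1\otimes\dots\otimes m^N$. Its set $\Omega$ of limit points as $t\to\infty$ is non-empty, compact and connected. Write $u_i(s,z)$ for the payoff of $s\in S_i$ against the marginal of $z$ on $S_{-i}$. For $d\in S_{-i}$, put

$$M(d,t)=\int_0^t\prod_{j\ne i}m^j_{d_j}(\tau)\,d\tau .$$

Then

$$C^i_s(t)=\sum_{d\in S_{-i}}M(d,t)\,u_i(s,d)=t\,u_i(s,z(t)).\tag{3}$$

A distribution is *interior* if it gives no mass to the boundary of the simplex. Every density is interior. For an interior distribution,

$$Q_s(C)\le\beta\big(\max_rC_r-C_s\big),\qquad \beta(g):=\int\min\Big\{1,\frac{e^{-g}}{\min_r\xi_r}\Big\}\,p(d\xi),\tag{4}$$

and $\beta(g)$ decreases to $0$ as $g\to\infty$.

A strategy $s\in S_i$ is *weakly dominated on* $D\subseteq S_{-i}$ by $\mu\in\Delta_i$ if $u_i(\mu,d)\ge u_i(s,d)$ for all $d\in D$, with at least one strict inequality. When $D$ is not mentioned, it is $S_{-i}$.

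## 3 The Mini Ultimatum Game

A proposer makes either a fair offer, with payoffs $(2,2)$, or a low offer. The responder accepts a low offer, with payoffs $(3,1)$, or rejects it, with payoffs $(0,0)$. Let $x$ be the share of low offers and $y$ the share of acceptances. The subgame perfect equilibrium is $(1,1)$. The other equilibria form the component $x=0$, $y\le 2/3$.

Let $p$ and $q$ be the initial distributions of the two individual probabilities, both on $(0,1)$. Define

$$\Phi(A)=\int\ln(1-\xi+\xi e^A)\,p(d\xi),\qquad \Psi(B)=\int\ln(1-\zeta+\zeta e^B)\,q(d\zeta).$$

In terms of score differences $A$ and $B$, system (2) reads

$$\dot A=3y-2,\qquad \dot B=x,\qquad x=\Phi'(A),\qquad y=\Psi'(B).$$

The strictly concave function $J(B)=2B-3\Psi(B)$ is maximal at the point $B^*$ where $\Psi'(B^*)=2/3$. Put $\Lambda=-\int\ln(1-\xi)\,p(d\xi)\in(0,\infty]$.

**Proposition 3.1** *If $y(0)\ge2/3$ or $\Lambda>J(B^*)$, then $(x,y)\to(1,1)$. Otherwise $x\to0$, and the distribution of responders converges to the image of $q$ under $\zeta\mapsto\zeta e^{B_\infty}/(1-\zeta+\zeta e^{B_\infty})$, where $B_\infty\in(0,B^*]$ solves $J(B_\infty)=\Lambda$.*

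*Proof.* As in the Hamiltonian analysis of Lahkar and Seymour (2008, Appendix A.4), differentiation gives $\Phi(A)+J(B)=0$ along the solution. Also, $\Phi$ is increasing, with limit $-\Lambda$ at $-\infty$.

Under either of the first two conditions, $A$ is bounded below. Then $x$ is bounded away from zero, so $B\to\infty$, and hence $A\to\infty$.

In the remaining case, $J(B)=-\Phi(A)<\Lambda$ keeps $B$ below $B_\infty$. So $A$ decreases and $\int x\,dt<\infty$, which forces $A\to-\infty$. Therefore $J(B)\to\Lambda$. ∎

The proposers' distribution thus affects the limit only through $\Lambda$. If $\Lambda=\infty$, the subgame perfect equilibrium is reached whatever the responders' distribution may be.

## 4 Weakly Dominated Strategies

We now extend the condition $\Lambda=\infty$ to all finite games. Let $\lambda_s=\ln\{\xi_s/(1-\xi_s)\}$ be an agent's initial log-odds of playing $s$, and let $G^j_s(t)=p^j(\lambda_s>t)$. We call a profile of interior distributions *persistent* if

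$$\int_0^\infty\prod_{j\ne i}G^j_{d_j}(t)\,dt=\infty\qquad\text{for every $i$ and every $d\in S_{-i}$.}\tag{5}$$

For two players, this says that $-\ln(1-\xi_s)$ has infinite mean for every strategy $s$.

**Theorem 4.1** *For interior initial distributions on given strategy sets, the following are equivalent.*

1. *The distributions are persistent.*
2. *In every game, $M(d,t)\to\infty$ for every $i$ and every $d\in S_{-i}$.*
3. *In every game, $m_s(t)\to0$ for every weakly dominated strategy $s$.*

*Proof.* Let $\sigma(a)=1/(1+e^{-a})$. Since $C_r-C_s\le\kappa t$, every agent has $x_s(t)\ge\sigma(\lambda_s-\kappa t)$. Hence $m_s(t)\ge\frac12G_s(\kappa t)$, and 1 implies 2.

If 2 holds and $\mu$ weakly dominates $s$, then (3) gives $\mu\cdot C-C_s\to\infty$. So 3 follows from (4).

Suppose that (5) fails for $i$ and $d$. Give each player $j\ne i$ payoff $-1$ for playing $d_j$ and $0$ otherwise. Then

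$$m^j_{d_j}(t)=E\,\sigma(\lambda_{d_j}-t)=\Pr(\lambda_{d_j}+\eta_j>t),$$

where the $\eta_j$ are standard logistic variables and all variables are drawn independently. Therefore

$$M(d,\infty)=E\big[\min_{j\neq i}(\lambda_{d_j}+\eta_j)\big]^+\le E\big[\min_{j\neq i}\lambda_{d_j}\big]^++E\max_{j\neq i}|\eta_j|<\infty .$$

Fix $s\in S_i$, and give player $i$ payoff $-1$ at $(s,d)$ and $0$ elsewhere. Then $s$ is weakly dominated. But $C^i$ stays bounded, so $m_s$ stays away from zero. ∎

## 5 Independent Propensities

### 5.1 The ranking of mistakes

Suppose that an agent draws independent propensities $\theta_s\in(0,1]$, with arbitrary laws, and starts from $\xi=\theta/\sum_r\theta_r$. We say that $p$ has *independent propensities* if it has a density, bounded above and away from zero, with respect to the law of such a $\xi$.

This class contains all interior point masses, which give the classical replicator dynamic. If $\theta_s$ has density $a_s\theta^{a_s-1}$, then $\xi$ has density proportional to $(\max_r\xi_r)^{-\sum a_r}\prod_s\xi_s^{a_s-1}$. So the class also contains all Dirichlet densities, and all densities that are bounded above and away from zero.

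**Lemma 5.1** *If $p$ has independent propensities, then $Q_s(C)/Q_r(C)\to0$ as $C_r-C_s\to\infty$, uniformly in the other coordinates of $C$.*

The proof is in Appendix A.1. The point of the lemma is that it compares $r$ and $s$ even when both are rarely played.

Suppose that all propensities have the same tail $F(t)=\Pr(\theta_s<e^{-t})$. The event $\lambda_s>t$ requires $\theta_r<e^{-t}$ for all $r\ne s$. Conversely, for any constant $b>0$, it occurs if $\theta_s\ge b$ and $\theta_r<be^{-t}/n_j$ for all $r\ne s$. Hence there are positive constants $c$ and $c'$ such that

$$c\,F(t+c')^{n_j-1}\le G^j_s(t)\le c^{-1}F(t)^{n_j-1}.\tag{6}$$

Persistence is then equivalent to $\int_0^\infty F^{\nu}\,dt=\infty$, where $\nu=\max_i\sum_{j\ne i}(n_j-1)$. For a tail $F(t)\sim t^{-\alpha}$, the condition is $\alpha\le1/\nu$. The tail $F(t)=1/\ln(e+t)$ gives persistent densities for games of every size.

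### 5.2 Proper rationalizability

Proper rationalizability is the non-equilibrium counterpart of Myerson's (1978) proper equilibrium. It was introduced by Schuhmacher (1999) and Asheim (2001). We take as our definition the equivalent algorithm of Perea (2011).

A *restriction* for player $i$ is a pair $(s,A)$ with $s\in S_i$ and $\emptyset\ne A\subseteq S_i$. It expresses that some member of $A$ is preferred to $s$. A *likelihood ordering* for player $i$ is an ordered partition of $S_{-i}$ into blocks. It *respects* a restriction $(s,A)$ of an opponent $j$ if some profile in which $j$ plays a member of $A$ lies in an earlier block than every profile in which $j$ plays $s$.

The algorithm starts with no restrictions. In each round it adds $(s,A)$ for player $i$ if the following holds: every likelihood ordering that respects the opponents' current restrictions has an initial union of blocks on which $s$ is weakly dominated by a mixture over $A$. A strategy $s$ is *properly rationalizable* if no restriction $(s,A)$ is ever added.

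**Theorem 5.2** *Suppose that every population has independent propensities. The initial distributions are persistent if and only if, in every game on the given strategy sets, $m_s(t)\to0$ for every strategy $s$ that is not properly rationalizable.*

*Proof.* Weakly dominated strategies are restricted in the first round, so the "if" part follows from Theorem 4.1. Assume persistence. We show by induction on the round that every added restriction $(s,A)$ satisfies

$$\max_{a\in A}C_a(t)-C_s(t)\to\infty.\tag{7}$$

The theorem then follows from (4).

Let $(s,A)$ be added for player $i$, and let $(r,A')$ be a restriction of an opponent $j$ from an earlier round. By the inductive hypothesis and Lemma 5.1, $m^j_r/\sum_{a\in A'}m^j_a\to0$. Since all the integrals $M$ diverge, it follows that

$$M((r,e),t)\Big/\sum_{a\in A'}M((a,e),t)\to0\tag{8}$$

for each profile $e$ of the players other than $i$ and $j$.

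Take any sequence of times tending to infinity. Pass to a subsequence along which every ratio $M(d',t)/M(d,t)$ converges in $[0,\infty]$. Place $d$ before $d'$ if this limit is zero, and in the same block if it is finite and positive. This defines a likelihood ordering. It respects $(r,A')$, as we see by applying (8) to an earliest profile that contains $r$.

There is therefore an initial union of blocks $D$ on which some mixture $\mu$ over $A$ weakly dominates $s$. Let its advantage at $d^*\in D$ be $c>0$. By (3), along the subsequence,

$$\mu\cdot C-C_s\ge c\,M(d^*,t)-\kappa\sum_{d\notin D}M(d,t)=(c-o(1))\,M(d^*,t)\to\infty .$$

Every sequence of times has such a subsequence, which proves (7). ∎

## 6 Generic Initial Densities

### 6.1 Iterated dominance and forward induction

Let $\mathcal D$ be the set of profiles of probability densities on $\Delta_1,\dots,\Delta_N$, with the $L^1$ metric. This space is complete. A subset is *residual* if it contains a countable intersection of open dense sets. By Baire's theorem, a residual set is dense.

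Let $Z\subseteq\Delta(S)$ be closed. A *reduction relative to* $Z$ is a sequence of non-empty product sets $S=S^0\supset S^1\supset\dots\supset S^q$. Each $S^{l+1}$ is obtained from $S^l$ by deleting one strategy $s^l$ of some player $i$, and one of the following must hold:

- (a) $s^l$ is weakly dominated on $S^l_{-i}$;
- (b) $s^l$ is not a best reply to any $z\in Z\cap\Delta(S^l)$.

We say that $Z$ *passes the deletion test* if $Z\cap\Delta(S^q)\ne\emptyset$ for every such reduction. Deletions (a) and (b) are those of Proposition 6 in Kohlberg and Mertens (1986), where they express iterated dominance and forward induction.

**Theorem 6.1** *Fix the players and their finite strategy sets. There is a residual set $\mathcal R\subseteq\mathcal D$ such that, for every $p\in\mathcal R$ and every choice of payoffs:*

1. *$m_s(t)\to0$ for every weakly dominated strategy $s$;*
2. *the limit set $\Omega$ passes the deletion test.*

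*Proof.* Each integral in (5) is lower semicontinuous on $\mathcal D$, by Fatou's lemma. It becomes infinite when any profile is mixed with an arbitrarily small weight of a persistent profile of densities. Such a profile exists by section 5.1. Persistence is therefore residual, and Theorem 4.1 gives part 1.

For part 2, we cover all failures by countably many closed sets and show that these are nowhere dense.

*Step 1: the closed sets.* Let $\mathcal Z$ be the countable family of finite unions of closed balls in $\Delta(S)$ with rational centres and radii. Consider data consisting of a set $Z\in\mathcal Z$, a sequence of single deletions $S^0\supset\dots\supset S^q$, and an integer $k\ge1$, such that

$$z(S\setminus S^q)\ge1/k\qquad\text{for all }z\in Z.\tag{9}$$

Let $\mathcal U$ be the set of payoff functions, bounded in absolute value by $k$, for which each deleted strategy $s^l\in S_i$ satisfies one of the following:

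- (a′) for some $\mu\in\Delta_i$, the difference $u_i(\mu,d)-u_i(s^l,d)$ is non-negative on $S^l_{-i}$ and is at least $1/k$ at some point of that set;
- (b′) $\max_ru_i(r,z)-u_i(s^l,z)\ge1/k$ for every $z\in Z$ with $z(S\setminus S^l)\le1/k$.

Let $\mathcal B$ be the set of profiles of probability measures on the closed simplices for which some $u\in\mathcal U$ gives $z(t)\in Z$ for all $t\ge k$. Since $\mathcal U$ is compact, continuous dependence shows that $\mathcal B$ is weakly closed. In particular, $\mathcal B\cap\mathcal D$ is closed in $\mathcal D$.

*Step 2: every failure lies in one of these sets.* Suppose that, for some $p$ and $u$, a reduction relative to $\Omega$ ends with $\Omega\cap\Delta(S^q)=\emptyset$. Let $\Omega_k$ be the closed $1/k$-neighbourhood of $\Omega$. For large $k$, condition (9) holds with $\Omega_k$ in place of $Z$, and each deletion of type (a) satisfies (a′).

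For large $k$, each deletion of type (b) also satisfies (b′) with $\Omega_k$ in place of $Z$. Otherwise a limit of violating points would lie in $\Omega\cap\Delta(S^l)$ and have $s^l$ as a best reply.

Choose $Z\in\mathcal Z$ inside $\Omega_k$, with $\Omega$ in its interior. For this fixed $Z$, all the conditions remain true when $k$ increases. Increase $k$ until it bounds the payoffs and $z(t)\in Z$ for all $t\ge k$. Then $p\in\mathcal B$.

*Step 3: the sets are nowhere dense.* Fix the data and any $p\in\mathcal D$. Put $n=\sum_in_i$, take $0<\varepsilon<1/(2nk^2)$, and define

$$\varepsilon_q=\varepsilon,\qquad \varepsilon_{l-1}=\varepsilon_l^{\,N}\quad(l=q,\dots,1).$$

Place an atom of mass $\varepsilon_l$ at the vertex of each deleted strategy $s^l$, and an atom of mass $\varepsilon_q$ at the vertex of each undeleted strategy. Distribute the remaining mass of population $i$ in proportion to $p^i$. Agents at vertices never move, and we call the other agents flexible. We claim that the resulting profile $p_\varepsilon$ is not in $\mathcal B$.

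Suppose, to the contrary, that some $u\in\mathcal U$ gives $z(t)\in Z$ for all $t\ge k$. We show by induction on $l$ that the share of flexible agents' play given to $s^l$ tends to zero. If this holds for $s^0,\dots,s^{l-1}$, then

$$\limsup_{t\to\infty}z(t)(S\setminus S^l)\le\sum_{l'<l}\varepsilon_{l'}\le n\varepsilon_l^{\,N}<1/k.\tag{10}$$

In case (b′), equations (3) and (10) give $\max_rC_r-C_{s^l}\ge t/k$ for large $t$. In case (a′), the atoms give every profile in $S^l_{-i}$ probability at least $\varepsilon_l^{\,N-1}$ at all times. Hence

$$\liminf_{t\to\infty}\frac{\mu\cdot C-C_{s^l}}{t}\ge\frac{\varepsilon_l^{\,N-1}}{k}-2kn\,\varepsilon_l^{\,N}>0 .$$

In either case, (4) applied to the flexible agents completes the inductive step. So (10) also holds for $l=q$. This contradicts (9) and proves the claim.

Finally, replace each atom of $p_\varepsilon$ by a density of the same mass, concentrated near its vertex. Since $\mathcal B$ is weakly closed, sufficiently tight concentration gives an element of $\mathcal D\setminus\mathcal B$. Its $L^1$ distance from $p$ is at most $2n\varepsilon$, which is arbitrarily small. Thus $\mathcal B\cap\mathcal D$ is nowhere dense. There are only countably many choices of data, so part 2 follows. ∎

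### 6.2 An example

The following variant of a game of Kohlberg and Mertens separates the three kinds of initial distribution.

| | $L$ | $R$ |
|---|---|---|
| $a$ | $2,\,0$ | $2,\,0$ |
| $b$ | $1,\,1$ | $1,\,0$ |
| $c$ | $0,\,0$ | $0,\,1$ |

The equilibria form one component, in which $a$ is played against any mixture of $L$ and $R$.

For bounded densities, the function $\beta$ in (4) is integrable on $[0,\infty)$. Hence $m_b$ and $m_c$ are integrable, and $C_L-C_R$ has a finite limit. Play converges to a point of the component at which both columns are used.

For persistent independent propensities, the algorithm of section 5.2 adds $(b,\{a\})$ and $(c,\{b\})$, and then $(R,\{L\})$. Play converges to $(a,L)$.

For densities in $\mathcal R$, we compare two orders of deletion. Deleting $c,R,b$ leaves $(a,L)$, while deleting $b,L,c$ leaves $(a,R)$. The connected set $\Omega$ contains both points and uses only row $a$, so it is the whole component. Thus Theorem 6.1 has to be a statement about sets. The example also shows that independence cannot be dropped from Theorem 5.2.

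## 7 Application: Extensive Form Games

### 7.1 Backward induction

By a *generic perfect information game* we mean a finite perfect information game without chance moves, in which each player has distinct payoffs at distinct terminal nodes. Agents learn in the normal form, so they reinforce complete plans. A player may move any number of times along a path.

Let $\pi_i(h)$ be the total probability that $m^i(t)$ gives to plans consistent with reaching node $h$. If $i$ moves at $h$, the induced behaviour strategy chooses action $b$ with probability $\pi_i(hb)/\pi_i(h)$.

**Theorem 7.1** *Suppose that the initial distributions are persistent and have independent propensities. In every generic perfect information game, the induced behaviour converges at every node to the backward induction action.*

*Proof.* We work backwards through the tree. Let $i$ move at $h$, and assume the conclusion at all later nodes. Let $b$ be an action at $h$ other than the backward induction action, and let $s$ be a plan consistent with $hb$. Let $r$ follow backward induction in the subgame at $h$ and agree with $s$ elsewhere. Then

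$$\dot C_r-\dot C_s=\{v_r(t)-v_s(t)\}\prod_{j\ne i}\pi_j(h),$$

where $v_r$ and $v_s$ are the payoffs of the two plans in that subgame against the opponents' induced behaviour.

By the inductive hypothesis, $v_r$ tends to the backward induction value at $h$. The limit of $v_s$ is at most the backward induction value at $hb$, which is strictly smaller. The product has infinite integral by Theorem 4.1, so $C_r-C_s\to\infty$.

Lemma 5.1 now gives $m_s/\pi_i(h)\le m_s/m_r\to0$. Summing over $s$ gives $\pi_i(hb)/\pi_i(h)\to0$. ∎

**Corollary 7.2** *Suppose that, whatever the size of the game, all populations have independent propensities with one common tail $F$. Play converges to the backward induction outcome in every generic perfect information game if and only if $\int_0^\infty F^k\,dt=\infty$ for every integer $k\ge1$.*

*Proof.* Sufficiency follows from (6) and Theorem 7.1.

Suppose that $\int F^k\,dt<\infty$. Give player 1 a choice among $k$ terminal moves, with distinct payoffs for her in $(0,1)$, and one further move $s$. After $s$, player 2 accepts, with payoffs $(2,\varepsilon)$, or rejects, with payoffs $(-a,0)$. Choose player 2's other payoffs so that the game is generic. Backward induction prescribes $s$.

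Let $y(t)$ be the share of acceptances, and fix $y_1\in(y(0),1)$. Take $a$ so large that $s$ earns at most $-1$ whenever $y\le y_1$. Until $y$ reaches $y_1$, we have $m_s(t)\le E\,\sigma(\lambda_s-t)$. This bound has a finite integral $I$, by (6). So player 2's score difference is at most $\varepsilon I$. For small $\varepsilon>0$, the share $y$ therefore never reaches $y_1$, and $m_s\to0$. ∎

For generic densities we obtain the following weaker conclusion.

**Corollary 7.3** *For $p\in\mathcal R$ and any generic perfect information game, some point of $\Omega$ gives probability one to the backward induction outcome. If the empirical distribution of outcomes converges, it converges to that outcome.*

*Proof.* Process the nodes backwards. At node $h$, delete the mover's remaining plans that are consistent with $h$ and depart from backward induction there. Each such plan is weakly dominated, on the remaining profiles of the opponents, by the plan $r$ in the proof of Theorem 7.1. Every profile left at the end has the backward induction outcome. Now apply Theorem 6.1. ∎

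### 7.2 Forward induction

Following Basu and Weibull (1991), but allowing correlated beliefs, call a product set $T\subseteq S$ *closed under best replies* if no strategy outside $T_i$ is a best reply to any $z\in\Delta(T)$. A strict equilibrium is an example.

**Corollary 7.4** *Suppose that some order of iterated deletion of weakly dominated strategies ends inside a set $T$ that is closed under best replies. Then the probability of $T$ under current play tends to one for an open and dense set of initial densities.*

*Proof.* By compactness, there is $\eta>0$ such that $z(S\setminus T)\le\eta$ makes every strategy outside $T_i$ worse than a best reply by at least $\eta$. When $z(t)$ satisfies this inequality, (3) and (4) bound the current probability of $S\setminus T$ by

$$b_p(t)=\sum_in_i\,\beta_i(\eta t),$$

which decreases to zero.

Suppose that at some time both $z(t)(S\setminus T)$ and $b_p(t)$ are below $\eta$. The running average $z(t)(S\setminus T)$ then stays below $\eta$, so the current probability of $S\setminus T$ tends to zero. Conversely, such convergence implies that a time of this kind exists. Its existence is an open condition on $p$, and it holds on $\mathcal R$ by Theorem 6.1. ∎

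For example, let player 1 choose between an outside option worth $2$ and a battle of the sexes. The latter has equilibrium payoffs $(3,1)$ and $(1,3)$, and zero payoffs after miscoordination. In the reduced normal form, iterated weak dominance leaves the strict equilibrium with payoffs $(3,1)$. This forward induction outcome is therefore reached from an open and dense set of densities. The same is true of the subgame perfect equilibrium in section 3.

Theorem 6.1 also applies to finite signalling games in which all types have positive probability. Let $p\in\mathcal R$, and suppose that the marginals of every point of $\Omega$ form a Nash equilibrium, always with the same outcome. Fix an unsent message, and delete in turn:

1. the receiver's plans that answer it with an action optimal for no belief;
2. the sender's plans in which it is sent by a type who, under every remaining answer, gets less than her equilibrium payoff;
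3. the receiver's plans that answer it with an action optimal for no belief on the other types, if there are any such types.

The first and third deletions are of type (a), and the second is of type (b). Some equilibrium with the given outcome therefore survives. Hence that outcome satisfies the Intuitive Criterion of Cho and Kreps (1987).

## 8 Application: Zero-Sum and Common Interest Games

In this section $N=2$, and either $u_2=-u_1$ or $u_2=u_1$. No genericity of payoffs is assumed. Let $\bar x(t)$ and $\bar y(t)$ be the time averages of the two population means, and let $\bar\Omega$ be the limit set of this pair.

### 8.1 Restricted games

Let $w^i$ be a probability vector indexed by the non-empty subsets $A\subseteq S_i$. The *restricted game* with weights $w$ has the original payoffs, but confines player $i$ to the polytope

$$X_i=\sum_Aw^i_A\,\Delta(A).$$

It describes a population in which a share $w^i_A$ of the agents consider only the strategies in $A$. The *trivial weights* put all mass on $A=S_i$, and give the original game.

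**Lemma 8.1** *Let $p^1,p^2$ be any probability measures on the closed simplices, and let $w^i_A$ be the mass of agents whose initial strategy has support $A$. Then every point of $\bar\Omega$ is an equilibrium of the restricted game with weights $w$.*

The proof, in Appendix A.2, adapts standard arguments for fictitious play and replicator time averages (Monderer and Shapley, 1996; Hofbauer, Sorin and Viossat, 2009).

Two families of weights matter. The first has $X_i=(1-\delta_i)\Delta_i+\delta_i\mu_i$, with $\delta_i>0$ and $\mu_i$ completely mixed. Here all mass is on $S_i$ and the singletons. A *stable set*, in the sense of Kohlberg and Mertens, is a closed set of equilibria that is minimal with the following property: each of its neighbourhoods contains an equilibrium of every such restricted game with $\delta_1,\delta_2$ small enough. By compactness and Zorn's lemma, every closed set of equilibria with this property contains a stable set.

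In the second family, each strategy is overlooked independently with probability $\delta\in(0,1)$. An agent who overlooks all strategies is given one at random. For a player with $n$ strategies,

$$w_A(\delta)=\delta^{\,n-|A|}(1-\delta)^{|A|}+\frac{\delta^n}{n}\,\mathbf 1_{\{|A|=1\}}.\tag{11}$$

A completely mixed profile is *$\varepsilon$-proper* if $x_s\le\varepsilon x_r$ whenever $r$ earns more than $s$. A *proper equilibrium* is a limit of such profiles as $\varepsilon\to0$. The next lemma is a case of a result of Myerson and Weibull (2015).

**Lemma 8.2** *As $\delta\to0$, every limit of equilibria of the restricted games with weights (11) is proper.*

*Proof.* An equilibrium strategy has the form $x=\sum_Aw_Ax^A$, with $x^A$ optimal in $\Delta(A)$. The singletons make it completely mixed.

Suppose that $r$ earns more than $s$, and that $x^A_s>0$. Then $r\notin A$, and $r$ is the unique best strategy in $A\cup\{r\}$. Also, $w_A\le\delta(1-\delta)^{-n}w_{A\cup\{r\}}$. Summing over these sets $A$ gives $x_s\le\delta(1-\delta)^{-n}x_r$. ∎

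### 8.2 Stable sets and proper equilibria

**Theorem 8.3** *Fix a two-player zero-sum or common interest game. For a residual set of initial densities, $\bar\Omega$ is a connected set of Nash equilibria that contains a stable set and a proper equilibrium.*

*Proof.* For every profile of densities, $\bar\Omega$ is connected, and it consists of Nash equilibria by Lemma 8.1.

Let $Z$ be a finite union of closed rational balls in $\Delta_1\times\Delta_2$. Call $Z$ *fragile* if there are weights arbitrarily close to the trivial ones whose restricted games have no equilibrium in $Z$. For a fragile $Z$ and an integer $k\ge1$, let $\mathcal B$ be the weakly closed set of pairs of measures for which $(\bar x(t),\bar y(t))\in Z$ for all $t\ge k$.

Given $p\in\mathcal D$, choose such weights $w$. Give mass $w^i_{S_i}$ to $p^i$, and mass $w^i_A$ to the barycentre of each proper face $\Delta(A)$. By Lemma 8.1, the resulting pair is not in $\mathcal B$. Replacing its atoms by tightly concentrated densities gives an element of $\mathcal D\setminus\mathcal B$. This element can be made arbitrarily close to $p$, so $\mathcal B\cap\mathcal D$ is nowhere dense.

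Let $p$ avoid these countably many sets. Then no $Z$ that contains $\bar\Omega$ in its interior is fragile. So every neighbourhood of $\bar\Omega$ contains an equilibrium of every restricted game whose weights are sufficiently close to the trivial ones. The first family of weights shows that $\bar\Omega$ contains a stable set. The second family, with Lemma 8.2, shows that it contains a proper equilibrium. ∎

For suitable explicit densities, all limit points are proper.

**Theorem 8.4** *Let each initial distribution be the law of $\theta/\sum_r\theta_r$, where the propensities are independent with a common tail $F$. Suppose that $F$ is positive and continuously differentiable, and that*

$$t\,|F'(t)|=O\big(F(t)^k\big)\quad\text{as }t\to\infty,\text{ for every }k.\tag{12}$$

*Then, in every two-player zero-sum or common interest game, the distance from $(\bar x(t),\bar y(t))$ to the set of proper equilibria tends to zero.*

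The proof is in Appendix A.3. The tail $F(t)=1/\ln\ln(e^e+t)$ satisfies (12), since $t|F'|\le F^2e^{-1/F}$.

## 9 Discussion and Conclusion

The failure of the replicator dynamic to respect refinements does not come from the reinforcement rule alone. It also depends on the assumption that agents start alike, or that their initial log-odds have light tails. Under the same rule, persistent distributions remove weakly dominated strategies, and persistent independent propensities give proper rationalizability. Generic densities give the iterated dominance and forward induction properties of stable sets. These distinctions cannot be read from the initial means, since they depend on arbitrarily small masses near the boundary of the simplex.

That dependence also limits the results. Genericity in the sense of Baire is not a probability statement, and bounded densities are never persistent. The theorems concern continuum populations in the continuous-time limit, and the waiting times can be very long. Corollary 7.4 is less sensitive to tails, because its open dense set includes smooth densities with compact support in the interior.

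In a general game, we have not shown that the limit set consists of equilibria, or that it contains a stable set. We prove these statements only for the two classes of section 8, for time averages, and on a residual set that may depend on the game. The proof of Theorem 8.3 extends to any two-player game for which the conclusion of Lemma 8.1 holds. It remains open whether (12) can be weakened to cover persistent power tails.

## A Appendix

### A.1 Proof of Lemma 5.1

A density factor bounded above and away from zero changes $Q_s/Q_r$ by at most a constant factor. So we may take $\xi=\theta/\sum_l\theta_l$. Put $g=C_r-C_s>0$, and define

$$a=\theta_re^{C_r},\qquad b=\theta_se^{C_s},\qquad c=\sum_{l\ne r,s}\theta_le^{C_l}.$$

Let $\eta=\Pr(\theta_r<e^{-g/2})$, which tends to zero as $g\to\infty$. The event $\theta_r\ge e^{-g/2}$ is independent of $(b,c)$, and on it $a\ge e^{g/2}b\ge b$. Splitting according to this event gives

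$$Q_s=E\,\frac b{a+b+c}\le e^{-g/2}Q_r+\eta\,E\,\frac b{b+c},$$

$$Q_r=E\,\frac a{a+b+c}\ge(1-\eta)\,E\,\frac b{2b+c}\ge\frac{1-\eta}2\,E\,\frac b{b+c}.$$

Hence, for large $g$, we have $Q_s/Q_r\le e^{-g/2}+2\eta/(1-\eta)$. ∎

### A.2 Proof of Lemma 8.1

Write the two payoff vectors as $Uy$ and $Vx$, so that $C^1=tU\bar y$ and $C^2=tV\bar x$. For any weights $w$, define

$$H_i(C)=\max_{x\in X_i}x\cdot C=\sum_Aw^i_A\max_{s\in A}C_s,$$

$$\gamma(x,y)=H_1(Uy)+H_2(Vx)-x\cdot Uy-y\cdot Vx .$$

On $X_1\times X_2$, the function $\gamma$ is non-negative and vanishes exactly at the equilibria of the restricted game.

The function $\Phi_i(C)=\int\ln(\xi\cdot e^C)\,p^i(d\xi)$ is convex, with $\Phi_i(0)=0$ and $\nabla\Phi_i=Q^i$. Put

$$e(t)=\frac1t\sum_{i=1}^2\{H_i(C^i)-\Phi_i(C^i)\}.$$

In a zero-sum game, $\Phi_1(C^1)+\Phi_2(C^2)$ has derivative $m^1\cdot Um^2+m^2\cdot Vm^1=0$. Hence

$$\gamma(\bar x,\bar y)=e(t).\tag{13}$$

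In a common interest game, put $v=\bar x\cdot U\bar y$ and $\ell=\ln t$. Convexity gives $m^i\cdot C^i\ge\Phi_i(C^i)$. Hence

$$\frac{dv}{d\ell}=(m^1-\bar x)\cdot U\bar y+(m^2-\bar y)\cdot V\bar x\ge\gamma(\bar x,\bar y)-e(t).\tag{14}$$

Relations (13) and (14) hold at each time for any choice of weights.

Now take the weights of the lemma. Supports do not change, so $(\bar x,\bar y)\in X_1\times X_2$. An agent with support $A$ satisfies

$$0\le\max_{s\in A}C_s-\ln(\xi\cdot e^C)\le\min\Big\{\kappa t,\ -\ln\min_{s\in A}\xi_s\Big\}.$$

So $e(t)\to0$ by dominated convergence. With (13), this proves the zero-sum case.

In the common interest case, there are only finitely many equilibrium payoffs. Indeed, let $(x,y)$ and $(x',y')$ be equilibria in the relative interior of the same face of $X_1\times X_2$. A best reply in the relative interior of a face makes the whole face optimal, so $x\cdot Uy=x'\cdot Uy=x'\cdot Uy'$.

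On any other level set of the payoff, $\gamma$ is bounded away from zero. By (14), $v$ eventually crosses such a level only upwards. Hence $v$ converges. Integrating (14) then gives $\int_\ell^{\ell+1}\gamma\to0$. Since $\gamma(\bar x,\bar y)$ is non-negative and Lipschitz in $\ell$, it tends to zero. ∎

### A.3 Proof of Theorem 8.4

At time $t$, put $\delta=F(t)$ and use the weights (11). Write $X_\delta$ for the product of the two polytopes, and $\gamma_\delta$ for the corresponding function $\gamma$. Call a quantity *negligible* if it is $O(\delta^k)$ for every $k$ as $t\to\infty$.

By (12), $d\delta/d\ell$ is negligible. Every power $\delta^{-k}$ therefore has bounded derivative in $\ell$ for large $t$. Hence $\delta^{-k}=O(\ell)$, the quantity $1/t$ is negligible, and

$$\int^\infty\delta^k\,d\ell=\infty\qquad\text{for every }k.\tag{15}$$

*Step 1: the population is close to the restricted game.* Put $E_s=-\ln\theta_s$. Assign to each agent the set $A=\{s:E_s\le t\}$. If this set is empty, assign instead the strategy with the smallest $E_s$. The law of $A$ is (11).

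Fix $k\ge1$. Call an agent *exceptional* if either of the following holds:

- some $E_s$ lies in $[\delta^kt,\delta^{-k}t]$;
- two of the $E_s$ exceed $t$ and differ by at most $\delta^{-k}t$.

The interval in the first event has logarithmic length $2k\ln(1/\delta)$. Since $1/F$ is Lipschitz in $\ell$, we have $F\le2\delta$ on that interval for large $t$. By (12), the first event has negligible probability. So does the second, because $t\sup_{\tau\ge t}|F'(\tau)|$ is negligible.

For a non-exceptional agent, and for $s\in A$ and $r\notin A$,

$$\xi_s\ge e^{-\delta^kt}/n,\qquad \xi_r/\xi_s\le e^{-(\delta^{-k}-1)t}.$$

For large $t$, the second bound keeps her probability of $r$ below $e^{-t}$ throughout $[0,t]$. So the distance from $(\bar x,\bar y)$ to $X_\delta$ is negligible.

The first bound gives $\max_{s\in A}C_s-\ln(\xi\cdot e^C)\le\delta^kt+\ln n$. For an exceptional agent, this difference is at most $\kappa t$. Since $k$ is arbitrary, the positive part of $e(t)$ is negligible.

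Put $\Gamma=\gamma_\delta(\bar x,\bar y)$. The functions $\gamma_\delta$ are uniformly Lipschitz and non-negative on $X_\delta$. So the negative part of $\Gamma$ is negligible.

*Step 2: $\Gamma$ is negligible.* In a zero-sum game, this follows from (13).

For the rest of the proof we use standard facts about semi-algebraic sets (Bochnak, Coste and Roy, 1998, chapter 2). Sets defined by first-order formulas in polynomial inequalities are semi-algebraic. A semi-algebraic function of $\delta$ is continuously differentiable for small $\delta>0$, with derivative bounded by a power of $1/\delta$. If it is positive, it is bounded below by a power of $\delta$.

In a common interest game, the equilibrium payoffs on $X_\delta$ form a semi-algebraic family of finite sets. For small $\delta$, they are therefore given by semi-algebraic functions $c_1(\delta)<\dots<c_J(\delta)$. Take any $k$ so large that the bands $[c_j-\delta^k,\,c_j+\delta^k]$ are disjoint for small $\delta$. Their edges move at negligible speed in $\ell$.

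Consider the points of $X_\delta$ whose payoff differs from every $c_j$ by at least $\delta^k/2$. When this compact set is non-empty, the minimum of $\gamma_\delta$ on it is positive. This minimum is semi-algebraic in $\delta$, so it is at least $\delta^{k'}$ for some $k'$. By Step 1 and (14), for large $t$,

$$\frac{dv}{d\ell}\ge\tfrac12\delta^{k'}\qquad\text{whenever $v$ is not in the interior of a band.}$$

Thus $v$ eventually crosses edges only upwards. By (15), it cannot remain outside the bands forever. So it eventually stays in one band.

It follows that $v$ changes by $O(\delta^k)$ over $[\ell,\ell+1]$, and (14) bounds $\int_\ell^{\ell+1}\Gamma$ above by $O(\delta^k)$. The function $\Gamma$ is bounded and Lipschitz in $\ell$, and its negative part is negligible. Hence $\Gamma=O(\delta^{k/2})$. Since $k$ can be arbitrarily large, $\Gamma$ is negligible.

*Step 3: conclusion.* Fix $\rho>0$. By Lemma 8.2, for small $\delta$ the function $\gamma_\delta$ is positive at every point of $X_\delta$ whose distance from the proper equilibria is at least $\rho$. These points form a compact set. The set of proper equilibria is semi-algebraic, so $\gamma_\delta$ is bounded below at these points by a fixed power of $\delta$.

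By Steps 1 and 2, the value of $\gamma_\delta$ at the point of $X_\delta$ nearest to $(\bar x,\bar y)$ is negligible. That point is therefore eventually within $\rho$ of the proper equilibria. Since $\rho$ is arbitrary, the theorem follows. ∎
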